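\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{\LARGE\bf Policy Iteration as a Semismooth Newton Method:\\
A Proof from One Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy iteration is a standard method for solving Markov decision
processes with finitely many states and actions. Gargiani, Zanelli,
Liao-McPherson, Summers and Lygeros proved that, in the absence of
spurious greedy policies, it is a semismooth Newton method for the
Bellman equation and converges locally at a quadratic rate. We give a
short proof that uses no theorem of nonsmooth analysis and no
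convergence theory for Newton's method. It rests on one affine
identity, valid on the closed convex set where a policy is greedy.
Solving the identity gives the Newton step, differentiating it gives
the generalized Jacobian, and evaluating it at the optimal cost gives
the rate. The quadratic estimate so obtained is global, holds in every
norm and has the best possible constant. We also show that the
hypothesis on spurious policies cannot be dropped in general, but is
unnecessary when ties are broken lexicographically.
\end{abstract}

\section{INTRODUCTION}

Dynamic programming (DP) reduces sequential decision making under
uncertainty to a fixed-point problem, the Bellman equation. Policy
iteration (PI) often solves this equation in very few steps, and the
usual explanation is that PI is Newton's method. For a Markov decision
process (MDP) with finitely many actions, however, the equation is not
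differentiable, and the explanation needs a generalized derivative.

The link with Newton's method appears in the work of Pollatschek and
Avi-Itzhak~\cite{PA} and was developed by Puterman and
Brumelle~\cite{PB}; see \cite[Section~5.1.4.3]{SS} for a textbook
account based on subgradients. Bokanowski, Maroso and
Zidani~\cite{BMZ} obtained superlinear convergence through slant
differentiability. Bertsekas~\cite{B22} obtained local quadratic
convergence by passing to auxiliary differentiable equations. Gargiani
et al.~\cite{G22} worked with Clarke's generalized Jacobian. Their main
result \cite[Proposition~3.5]{G22} is that, if no greedy policy is
spurious, PI is an instance of the semismooth Newton method of Qi and
Sun~\cite{QS} and has a local quadratic rate. The later analysis
in~\cite{G24}, which is the closest to ours, gives explicit constants
by using the known fact that policies greedy near the optimal cost are
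optimal.

In this work we reprove the main result of~\cite{G22} directly from
the definitions. The proofs in \cite{G22,G24} establish regularity
properties of the whole Bellman residual and then apply a convergence
argument for Newton's method. We look only at the region where the
current policy is greedy, and use that it is closed and convex. These
regions are classical: they form the greedy partition of Bertsekas and
Tsitsiklis \cite[Chapter~6]{BT}. Our contributions are as follows.
\begin{itemize}
\item In Section~\ref{sec:PI} we prove the result from a single
identity, with the optimal constant, and compare the argument with
earlier ones. The proof is complete at that point.
\item In Section~\ref{sec:VI} we deduce the converse statement, and an
error formula without remainder for value iteration and other
Newton-type methods.
\item In Section~\ref{sec:lex} we give a two-state MDP in which a PI
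step is not a semismooth Newton step, and a tie-breaking rule that
prevents this in every MDP.
\end{itemize}

\noindent\textbf{Notation.} We fix any norm $\|\cdot\|$ on
$\mathbb{R}^n$ and give matrices the induced norm. Minima of vectors
and inequalities between them are componentwise. The Jacobian of $f$
is $f'$.

\section{BACKGROUND}

An MDP has states $s\in\{1,\dots,n\}$, a finite nonempty set
$\mathcal{A}(s)$ of actions at each state, real stage costs $g(s,a)$,
transition probabilities $p_{ss'}(a)$ and a discount factor
$\gamma\in(0,1)$. A \emph{policy} $\pi$ picks an action
$\pi(s)\in\mathcal{A}(s)$ at each state, so the set $\Pi$ of policies
is finite. Let $g^\pi$ be the vector with entries $g(s,\pi(s))$ and
$P^\pi$ the matrix with entries $p_{ss'}(\pi(s))$, and put
\[
J^\pi=I-\gamma P^\pi .
\]
Since $\|\gamma P^\pi\|_\infty=\gamma<1$, this matrix is nonsingular,
and the expected discounted cost of $\pi$ is
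\begin{equation}\label{eq:cost}
V^\pi=\sum_{t\ge0}(\gamma P^\pi)^t g^\pi=(J^\pi)^{-1}g^\pi .
\end{equation}
The optimal cost is $V^*=\min_{\pi\in\Pi}V^\pi$.

\subsection{Dynamic Programming}

For $\theta\in\mathbb{R}^n$ define
\[
T^\pi\theta=g^\pi+\gamma P^\pi\theta,\qquad
T\theta=\min_{\pi\in\Pi}T^\pi\theta .
\]
The optimal cost solves the \emph{Bellman equation}
$V^*=TV^*$~\cite{B12}. We need no other result of DP.

A policy $\pi$ is \emph{greedy} at $\theta$ if $T^\pi\theta=T\theta$.
One always exists, because actions are chosen separately at each state.
PI is the recursion
\begin{equation}\label{eq:PI}
\pi_{k+1}\text{ greedy at }\theta_k,\qquad
\theta_{k+1}=V^{\pi_{k+1}} .
\end{equation}
It is usually started at the cost $\theta_0=V^{\pi_0}$ of a policy. We
allow any $\theta_0\in\mathbb{R}^n$ and any choice among the greedy
policies. Value iteration (VI) is the recursion
$\theta_{k+1}=T\theta_k$.

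\subsection{Generalized Differentiation \& Semismooth Newton-Type
Methods}

Only definitions are needed here; see \cite{C,QS,IS}. Let
$f:\mathbb{R}^n\to\mathbb{R}^n$ be locally Lipschitz. Its
\emph{B-differential} $\partial_Bf(\theta)$ consists of all limits of
$f'(x_j)$ along sequences $x_j\to\theta$ of points where $f$ is
differentiable. The convex hull of this set is \emph{Clarke's
generalized Jacobian} $\partial f(\theta)$. A \emph{semismooth
Newton-type method} for $f(\theta)=0$ is a recursion
\begin{equation}\label{eq:newton}
\theta_{k+1}=\theta_k-B_k^{-1}f(\theta_k)
\end{equation}
with nonsingular matrices $B_k$. It is the \emph{semismooth Newton
method} when $B_k\in\partial f(\theta_k)$ for all $k$.

\section{SEMISMOOTH NEWTON-TYPE DYNAMIC PROGRAMMING}

The \emph{Bellman residual} $r(\theta)=\theta-T\theta$ vanishes at
$V^*$. It is Lipschitz, since each component is a maximum of finitely
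many affine functions. A policy $\pi$ is greedy exactly on the region
\[
G^\pi=\{\theta\in\mathbb{R}^n:\ T^\pi\theta\le T^\sigma\theta
\text{ for all }\sigma\in\Pi\}.
\]
Being defined by non-strict affine inequalities, $G^\pi$ is
\emph{closed} and \emph{convex}. On this region
$r(\theta)=J^\pi\theta-g^\pi$, so by~\eqref{eq:cost}
\begin{equation}\label{eq:key}
\boxed{\ r(\theta)=J^\pi(\theta-V^\pi)\quad
\text{for all }\theta\in G^\pi.\ }
\end{equation}

\subsection{Policy Iteration}\label{sec:PI}

In \cite[Definition~3.2]{G22}, a greedy policy $\pi$ is called
\emph{spurious} if $\{\theta:r(\theta)=\theta-T^\pi\theta\}$ has empty
interior. This set is $G^\pi$, so \cite[Assumption~3.4]{G22} reads as
follows.

\begin{assumption}\label{ass}
Every nonempty region $G^\pi$ has nonempty interior.
\end{assumption}

For each policy with $G^\pi\neq\emptyset$, let $d_\pi$ be the distance
from $V^*$ to $G^\pi$. Define the finite constant
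\[
c=\max_{\pi:\ d_\pi>0}\frac{\|V^\pi-V^*\|}{d_\pi^{2}},
\]
with $c=0$ if no $d_\pi$ is positive. The next theorem contains
\cite[Proposition~3.5]{G22}.

\begin{theorem}\label{thm:main}
Consider any run of PI, and let $J_k=I-\gamma P^{\pi_{k+1}}$. For all
$k\ge0$:
\begin{enumerate}
\item[(i)] $\theta_{k+1}=\theta_k-J_k^{-1}r(\theta_k)$;
\item[(ii)] $J_k\in\partial_Br(\theta_k)$ if $\pi_{k+1}$ is not
spurious;
\item[(iii)] $\|\theta_{k+1}-V^*\|\le c\,\|\theta_k-V^*\|^2$.
\end{enumerate}
Thus, under Assumption~\ref{ass}, PI is an instance of the semismooth
Newton method for $r(\theta)=0$. With or without the assumption, it
converges quadratically to $V^*$ whenever $c\,\|\theta_0-V^*\|<1$.
\end{theorem}

\begin{proof}
Write $\pi=\pi_{k+1}$, so that $\theta_k\in G^\pi$ and
$\theta_{k+1}=V^\pi$.

(i) Solve~\eqref{eq:key} at $\theta=\theta_k$ for $V^\pi$.

(ii) Let $W$ be the interior of $G^\pi$ and pick $w\in W$. For
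$0<t\le1$ the set $(1-t)\theta_k+tW$ is open, and it lies in $G^\pi$ by
convexity. Differentiating~\eqref{eq:key} there gives
$r'\big((1-t)\theta_k+tw\big)=J^\pi$. Let $t\to0$.

(iii) If $d_\pi=0$, then $V^*\in G^\pi$ by closedness.
Evaluating~\eqref{eq:key} at $V^*$ gives $0=J^\pi(V^*-V^\pi)$, so
$V^\pi=V^*$. If $d_\pi>0$, then
$\|V^\pi-V^*\|\le c\,d_\pi^2\le c\,\|\theta_k-V^*\|^2$.

Finally, if $q=c\,\|\theta_0-V^*\|<1$, then (iii) and induction give
$\|\theta_k-V^*\|\le q^k\|\theta_0-V^*\|\to0$.
\end{proof}

\begin{remark}\label{rem:sharp}
No smaller constant makes (iii) true for all runs. Indeed, if $c>0$,
equality holds at $k=0$ when $\pi_1$ attains the maximum defining $c$
and $\theta_0$ is a point of $G^{\pi_1}$ nearest to $V^*$. The proof
also recovers local convergence in one step. Let $\delta$ be the least
positive $d_\pi$, or $\infty$ if there is none. If
$\|\theta-V^*\|<\delta$, every $\pi$ greedy at $\theta$ has $d_\pi=0$,
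and hence $V^\pi=V^*$. Both $c$ and $\delta$ depend on $V^*$, so they
are not a priori complexity bounds.
\end{remark}

For comparison, the proof in~\cite{G22} combines the computation (i)
with four further ingredients:
\begin{enumerate}
\item the description of the B-differential of a piecewise
differentiable map by its essentially active pieces
\cite[Lemma~2.10]{KB};
\item strong semismoothness of piecewise affine maps
\cite[Proposition~7.4.7]{FP};
\item nonsingularity of all of $\partial r(V^*)$, and a uniform bound
on the inverses nearby \cite[Proposition~1.51, Lemma~A.6]{IS};
\item a local convergence theorem for Newton-type methods
\cite[Theorem~2.6, Corollary~2.7]{G22}.
\end{enumerate}
The treatment in~\cite{G24} has direct estimates for the second and
third, and retains the formula for $\partial r$ and the Newton error
analysis. The proof above uses none of the four. The last three are
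avoided because the next iterate is the same point $V^\pi$ throughout
$G^\pi$, so there is no linearization error to estimate. The first is
avoided by convexity. To apply it, one must know that $\theta_k$ is a
limit of interior points of $G^\pi$, a step that \cite{G22} leaves
implicit. Once that step is written out, (ii) is the definition of
$\partial_Br$.

The elementary ideas that remain have precedents. Part (i) is the
classical computation of~\cite{PB}. Part (ii) uses the line segment
principle of convex analysis \cite[Theorem~6.1]{R}, in a case proved on
the spot. Part (iii) is a sharp form of the optimality of greedy
policies near $V^*$, which also underlies \cite[Lemma~10]{G24}.
Fischer and Kanzow~\cite{FK} proved a similar one-step property for
linear complementarity problems. Arguments based on subgradients or
slant derivatives \cite{PB,SS,BMZ} do not yield (ii). They admit the
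matrix of every greedy policy, whereas Clarke's Jacobian does not, as
Example~\ref{ex} shows.

\subsection{Value Iteration and Other Newton-Type Methods}
\label{sec:VI}

The regions $G^\pi$ also control the remaining elements of
$\partial r$, and with them every method of the
form~\eqref{eq:newton}. Assumption~\ref{ass} is not needed for this.

\begin{proposition}\label{prop:type}
For every $\theta\in\mathbb{R}^n$,
\begin{equation}\label{eq:incl}
\partial_Br(\theta)\subseteq\{J^\pi:\ \theta\in G^\pi\},
\end{equation}
and every $J\in\partial r(\theta)$ is nonsingular. If
$\|\theta-V^*\|<\delta$, then for every such $J$ and every nonsingular
$B$,
\begin{equation}\label{eq:exact}
\theta-B^{-1}r(\theta)-V^*=B^{-1}(B-J)(\theta-V^*).
\end{equation}
\end{proposition}

\begin{proof}
Suppose $r$ is differentiable at $x\in G^\pi$. Each component of
$T^\pi-T$ is nonnegative and vanishes at $x$, so its gradient at $x$ is
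zero. Hence $r'(x)=J^\pi$. Any sequence tending to $\theta$ has a
subsequence in a single region, and that region contains $\theta$ by
closedness. This proves~\eqref{eq:incl}. Consequently each
$J\in\partial r(\theta)$ equals $I-\gamma P$ with $P$ row-stochastic,
and is nonsingular.

If $\|\theta-V^*\|<\delta$, then \eqref{eq:key} and
Remark~\ref{rem:sharp} give $r(\theta)=J^\pi(\theta-V^*)$ for every
$\pi$ greedy at $\theta$. Taking convex combinations gives
$r(\theta)=J(\theta-V^*)$, and \eqref{eq:exact} follows.
\end{proof}

Under Assumption~\ref{ass}, Theorem~\ref{thm:main}(ii) turns
\eqref{eq:incl} into an equality. The PI steps are then exactly the
Newton steps with a matrix from $\partial_Br$.

Taking $B=J$ in~\eqref{eq:exact} shows that every semismooth Newton
step from the open ball of radius $\delta$ about $V^*$ lands at $V^*$.
More generally, the kappa condition $\|B^{-1}(B-J)\|\le\kappa<1$ used
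in~\cite{G22} contracts the error by the factor $\kappa$ on this ball,
with no second-order term. VI is the case $B=I$, since
$\theta-r(\theta)=T\theta$, and its factor is
$\|I-J\|_\infty=\gamma$.

\begin{remark}
For a general map $f$ that is strongly semismooth at a root
$\theta^*$, a remainder does appear. By definition there are
$M,\varepsilon>0$ such that $\rho=f(\theta)-J(\theta-\theta^*)$
satisfies $\|\rho\|\le M\|\theta-\theta^*\|^2$ whenever
$\|\theta-\theta^*\|<\varepsilon$ and $J\in\partial f(\theta)$. Now
\[
\theta-B^{-1}f(\theta)-\theta^*
=B^{-1}(B-J)(\theta-\theta^*)-B^{-1}\rho .
\]
Suppose that in~\eqref{eq:newton} we have $\|B_k^{-1}\|\le L$ and
$\|B_k^{-1}(B_k-J_k)\|\le\kappa_k\le\kappa<1$ for some
$J_k\in\partial f(\theta_k)$. Put $e_k=\|\theta_k-\theta^*\|$. If
$e_0<\varepsilon$ and $\kappa+LMe_0<1$, induction gives
\[
e_{k+1}\le\kappa_ke_k+LMe_k^2\le(\kappa+LMe_0)\,e_k ,
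\]
so $e_k\to0$. This is \cite[Theorem~2.6]{G22} with its standard proof,
for which we claim no novelty. Nothing else in this paper depends on
it.
\end{remark}

\subsection{Lexicographic Policy Iteration}\label{sec:lex}

Actions that are greedy at different states need not stay greedy under
a common perturbation of $\theta$, a difficulty also noted
in~\cite{ZMY}. The following example shows that, without
Assumption~\ref{ass}, a PI step may differ from \emph{every}
semismooth Newton step.

\begin{example}\label{ex}
Let $n=2$. At either state, action $j\in\{1,2\}$ leads to state $j$.
Both actions cost $0$ at state $1$ and $-1$ at state $2$. State $2$ has
a third action, which stays there at cost $0$ and is never greedy. The
policy $\pi_0=(1,3)$ has cost $\theta_0=0$. The policy $\pi_1=(1,2)$ is
greedy at $\theta_0$ and has cost
$\theta_1=(0,-1/(1-\gamma))^\top$.

Let $u=(1,-1)^\top$. Then $u^\top T\theta=1$, and so
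$u^\top r(\theta)=u^\top\theta-1$, for all $\theta$. Hence
$u^\top J=u^\top$ for every $J\in\partial r(\theta_0)$, and
\[
u^\top\big(\theta_0-J^{-1}r(\theta_0)\big)=1
\neq\frac1{1-\gamma}=u^\top\theta_1 .
\]
\end{example}

The obstruction disappears if ties are broken consistently. In
\emph{lexicographic PI} we choose at each state $s$, among the greedy
actions, one whose row $(p_{s1}(a),\dots,p_{sn}(a))$ is
lexicographically smallest. Selection rules of this kind are a known
way to compute an element of a generalized Jacobian \cite{HM,KB}. In
the present setting the verification is short.

\begin{proposition}
Lexicographic PI never selects a spurious policy. It is therefore an
instance of the semismooth Newton method for every finite discounted
MDP.
\end{proposition}

\begin{proof}
Let $\pi$ be selected at $\theta$. The region $G^\pi$ is defined by the
finitely many affine inequalities
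\[
\ell_{s,a}(x):=g(s,a)+\gamma\sum_{j=1}^np_{sj}(a)x(j)-(T^\pi x)(s)\ge0 .
\]
At $x_t=\theta+(t,t^2,\dots,t^n)^\top$ we have
\[
\ell_{s,a}(x_t)=\ell_{s,a}(\theta)
+\gamma\sum_{j=1}^n\big(p_{sj}(a)-p_{sj}(\pi(s))\big)t^j .
\]
If this polynomial in $t$ is zero, then $\ell_{s,a}$ vanishes
identically. Otherwise its lowest nonzero coefficient is positive, by
the choice of $\pi(s)$. For small $t>0$, all the nontrivial
inequalities are therefore strict at $x_t$, so $x_t$ is an interior
point of $G^\pi$. Theorem~\ref{thm:main} gives the second claim.
\end{proof}

\section{CONCLUSIONS \& FUTURE WORK}

The semismooth Newton interpretation of PI and its quadratic rate both
follow from identity~\eqref{eq:key}. Convexity of the greedy regions
gives the first, while their closedness and finite number give the
second. Spurious policies affect only the interpretation, and
lexicographic tie-breaking avoids them.

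With infinitely many actions, the maximum defining $c$ becomes a
supremum and may be infinite. It would be useful to identify classes of
such problems in which $\|V^\pi-V^*\|/d_\pi^2$ can be bounded directly
from the problem data.

\begin{thebibliography}{99}

\bibitem{B12}
D.~P. Bertsekas. \emph{Dynamic Programming and Optimal Control},
volume~2. Athena Scientific, 4th edition, 2012.

\bibitem{B22}
D.~P. Bertsekas. \emph{Lessons from AlphaZero for Optimal, Model
Predictive, and Adaptive Control}. Athena Scientific, 2022.

\bibitem{BT}
D.~P. Bertsekas and J.~N. Tsitsiklis. \emph{Neuro-Dynamic
Programming}. Athena Scientific, 1996.

\bibitem{BMZ}
O.~Bokanowski, S.~Maroso, and H.~Zidani. Some convergence results for
Howard's algorithm. \emph{SIAM J. Numer. Anal.}, 47(4):3001--3026,
2009.

\bibitem{C}
F.~H. Clarke. \emph{Optimization and Nonsmooth Analysis}. SIAM, 1990.

\bibitem{FP}
F.~Facchinei and J.-S. Pang. \emph{Finite-Dimensional Variational
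Inequalities and Complementarity Problems}, volume~2. Springer, 2003.

\bibitem{FK}
A.~Fischer and C.~Kanzow. On finite termination of an iterative method
for linear complementarity problems. \emph{Math. Program.},
74:279--292, 1996.

\bibitem{G24}
M.~Gargiani, R.~Sieber, E.~Balta, D.~Liao-McPherson, and J.~Lygeros.
Inexact policy iteration methods for large-scale Markov decision
processes. arXiv:2404.06136, 2024.

\bibitem{G22}
M.~Gargiani, A.~Zanelli, D.~Liao-McPherson, T.~Summers, and
J.~Lygeros. Dynamic programming through the lens of semismooth
Newton-type methods (extended version). arXiv:2203.08678, 2022.

\bibitem{HM}
Z.-D. Huang and G.-C. Ma. On the computation of an element of Clarke
generalized Jacobian for a vector-valued max function. \emph{Nonlinear
Anal.}, 72:998--1009, 2010.

\bibitem{IS}
A.~Izmailov and M.~Solodov. \emph{Newton-Type Methods for Optimization
and Variational Problems}. Springer, 2014.

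\bibitem{KB}
K.~A. Khan and P.~I. Barton. Evaluating an element of the Clarke
generalized Jacobian of a composite piecewise differentiable function.
\emph{ACM Trans. Math. Softw.}, 39(4), 2013.

\bibitem{PA}
M.~Pollatschek and B.~Avi-Itzhak. Algorithms for stochastic games with
geometrical interpretation. \emph{Management Science}, 15(7), 1969.

\bibitem{PB}
M.~L. Puterman and S.~L. Brumelle. On the convergence of policy
iteration in stationary dynamic programming. \emph{Math. Oper. Res.},
4(1):60--69, 1979.

\bibitem{QS}
L.~Qi and J.~Sun. A nonsmooth version of Newton's method. \emph{Math.
Program.}, 58:353--367, 1993.

\bibitem{R}
R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press,
1970.

\bibitem{SS}
T.~J. Sargent and J.~Stachurski. \emph{Dynamic Programming: Finite
States}. arXiv:2401.10473, 2024.

\bibitem{ZMY}
W.~Zhou, Y.~Mo, and W.~Yu. A globally convergent line-search
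quasi-Newton method for discounted Markov decision processes.
arXiv:2611.11073, 2026.

\end{thebibliography}

\end{document}
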